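# Koopman Analysis of Coupled Relaxation Oscillators: The Critical Coupling for Phase Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Koopman eigenfunction associated with the frequency of an oscillator defines its phase, and phase reduction replaces a weakly coupled network by a closed equation for these phases. We study how weak the coupling has to be for relaxation oscillators. Consider a fixed finite network of planar relaxation oscillators, each with two nondegenerate folds, with small time-scale ratio $\varepsilon$ and a smooth coupling of small strength $\delta$. We define a constant $\kappa_*\in(0,\infty]$ through an Airy eigenvalue problem. It is finite exactly when the jumps of some oscillators can advance the jump of another, as happens for every nonzero linear coupling between the fast variables. First, if $\delta\le\kappa\varepsilon^{2/3}$ with $\kappa<\kappa_*$, the attractor near the singular cycles is a normally hyperbolic torus and carries an exact phase equation. Second, if $\delta\ge\kappa\varepsilon^{2/3}$ with $\kappa>\kappa_*$, the attractor folds over the phases, and every phase equation makes an error of order at least $\delta$ within one cycle. For finite $\kappa_*$, this locates the boundary of phase reduction in the double limit $(\varepsilon,\delta)\to0$, including its constant.

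## 1 Introduction

The Koopman operator describes a nonlinear flow through its linear action on observables [1]. For a system with a stable limit cycle, the argument of one of its eigenfunctions is the asymptotic phase [2]. The main use of this eigenfunction is phase reduction: when several oscillators interact weakly, their phases obey a closed differential equation on a torus.

In this paper we study phase reduction for the singularly-perturbed (SP) network
$$
\varepsilon\dot x_i=F_i(x_i,y_i)+\delta h_i(z),\qquad \dot y_i=G_i(x_i,y_i)+\delta k_i(z),\qquad i=1,\dots,N. \tag{1}
$$
Here $z_i=(x_i,y_i)\in\mathbb R^2$, $z=(z_1,\dots,z_N)$, the dot is the derivative in the slow time $\tau$, and $\varepsilon>0$ and $\delta\ge0$ are small. Each uncoupled unit is a relaxation oscillator. The model case is the van der Pol oscillator, $F=x-x^3/3+y$ and $G=-x$.

For one van der Pol oscillator, the authors of Ref. [3] showed that the two principal Koopman eigenvalues have orders $1$ and $\varepsilon^{-1}$. They formally derived the singular limit of the phase eigenfunction, found that it is nonsmooth at the heights of the folds, and left higher-dimensional SP systems for future work. They later developed a Koopman theory of hybrid limit cycles [4]. Singular limits of phase and amplitude responses are studied in Refs. [5, 6].

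The network (1) is understood in the two iterated limits. If $\varepsilon$ is fixed, the product of the limit cycles persists for $\delta$ below some $\delta_0(\varepsilon)$ [7, 8]. The author of Ref. [9] computed the limit of the resulting first-order phase equation as $\varepsilon\to0$; see also Ref. [10]. If instead $\varepsilon\to0$ at fixed $\delta$, one obtains the fast threshold modulation of Refs. [11, 12], in which one jump triggers another at once and can reverse the order of the two oscillators; see also Ref. [13]. The authors of Ref. [14] posed the double limit as a classification problem. They expected the $(\varepsilon,\delta)$-plane to divide into a region where phase reduction is possible and a region where the torus breaks down. To our knowledge, not even the order of the dividing curve has been established.

We make two contributions. First, we prove that phase reduction is exact for $\delta\le\kappa\varepsilon^{2/3}$ and small $\varepsilon$, whenever $\kappa$ is smaller than the constant $\kappa_*$ in (4) below. The attractor is then a smooth torus, and the slow/fast ordering of Ref. [3] extends to the network (Theorem 1). The oscillators need not be identical, the coupling need not be pairwise, and any number of oscillators may jump simultaneously.

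Second, we prove that $\kappa_*$ is sharp whenever it is finite. If $\kappa>\kappa_*$, then for all small $\varepsilon,\delta$ with $\delta\ge\kappa\varepsilon^{2/3}$, no phase equation of any form is accurate to $o(\delta)$ (Theorem 2). At $\delta=\kappa\varepsilon^{2/3}$, there is also an arbitrarily small detuning for which the attractor is not a normally hyperbolic torus (Theorem 3).

The scale $\varepsilon^{2/3}$ and the Riccati equation at a single fold are classical [15, 16], as is the graph transform [7, 8]. The reversal of order is due to Ref. [11]. The new steps are a derivative estimate that is uniform through arbitrary clusters of jumps, a product formula for the limiting Jacobian, and the solution of an extremal problem that identifies the worst cluster.

Section 2 describes the geometry of the network. Section 3 defines $\kappa_*$ and derives the singular limit of the linearized flow. Section 4 states and discusses the theorems, and Section 5 concludes. The proofs are in the appendices.

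## 2 Geometry and Flows of the Coupled Oscillators

We fix $N\ge2$ and $C^\infty$ functions $F_i,G_i,h_i,k_i$ that do not depend on $\varepsilon$ or $\delta$. Omitting the index $i$, we make the standard assumptions on each oscillator.

**(A1)** There are $y_+<y_-$ and continuous functions $\gamma_-<\gamma_+$ on $[y_+,y_-]$ such that $F=0$ on the *slow arcs* $W_\pm=\{x=\gamma_\pm(y)\}$. On $W_\pm$ we have $F_x<0$, except at the *fold* $\mathrm J_\pm=(\gamma_\pm(y_\pm),y_\pm)$, where $F_x=0$ and $F_{xx}F_y\neq0$.

**(A2)** We have $\mp G>0$ on $W_\pm$. We have $\mp F>0$ on the open horizontal segment from $\mathrm J_\pm$ to its *drop point* $\mathrm P_\pm=(\gamma_\mp(y_\pm),y_\pm)$.

A *singular solution* moves along a slow arc by $\dot y=G$ and jumps from the fold to its drop point. The two arcs and two segments form the singular cycle $\Gamma_i$, with period $T_i$. We write $\varsigma=\mp1$ for the direction of the jump at $\mathrm J_\pm$. For $\varepsilon>0$, a *jump time* is a time at which $z_i$ crosses a short vertical section through the midpoint of a jump segment.

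Near the slow arcs, the singular Koopman eigenfunction of Ref. [3] is $\exp(2\pi\mathrm i\theta_i/T_i)$. The phase $\theta_i\in\mathbb R/T_i\mathbb Z$ is determined, up to a constant, by
$$
d\theta=\frac{dy}{G(\gamma_\pm(y),y)}\quad\text{near }W_\pm,\qquad \theta(\mathrm J_\pm)=\theta(\mathrm P_\pm).
$$
We put $\Theta=(\theta_1,\dots,\theta_N)$, with values in $\mathbb T=\prod_i\mathbb R/T_i\mathbb Z$.

A state is *regular with margin $\rho$* if every oscillator satisfies $y_++\rho\le y\le y_--\rho$ and $|x-\gamma_\pm(y)|\le d$ for one of the signs. Here $d=d(\rho)$ is so small that these strips are disjoint and $F_x<0$ on them. Let $4\Delta$ be the shortest travel time along any slow arc. We fix $\rho$ so small that every singular solution of the network is regular with margin $2\rho$ at some time in each interval of length $\Delta$. The set of states that are regular with margin $\rho$ is denoted by $\mathcal R$. Its image $\Theta(\mathcal R)$ consists of $2^N$ disjoint boxes.

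Let $\boldsymbol S_\tau$ be the flow of (1) and $U_\tau f=f\circ\boldsymbol S_\tau$ its Koopman operator. For a small compact connected neighborhood $\mathcal U$ of $\Gamma=\prod_i\Gamma_i$, we define the *attractor*
$$
\mathcal A=\bigcap_{t\ge0}\overline{\bigcup_{\tau\ge t}\boldsymbol S_\tau(\mathcal U)}.
$$
Constants $c,C>0$ may depend on the network, but not on $\varepsilon$ or $\delta$. The following lemma is proved in Appendix A.

**Lemma 1.** *Let $(\varepsilon,\delta)\to0$.*

*(i) After a bounded transient, every solution starting in $\mathcal U$ stays within $o(1)$ of $\Gamma$. On intervals of bounded length, its $y$-components and jump times are within $o(1)$ of those of a singular solution. At times whose distance from its jump times is $\gg\varepsilon$, an oscillator is within $o(1)$ of the corresponding slow arc. For a regular initial state this holds for $\tau\gg\varepsilon$, with the singular solution that has the same initial phases.*

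*(ii) $\Theta(\mathcal A\cap\mathcal R)=\Theta(\mathcal R)$ for all small $\varepsilon,\delta$.*

In particular, $\mathcal A$ is compact, connected and invariant, and it contains every invariant subset of $\mathcal U$.

A *phase model* is any continuous flow $\Psi_\tau$ on $\mathbb T$, such as the flow of a Lipschitz equation $\dot\theta=\Omega(\theta)$. It may depend arbitrarily on $\varepsilon$ and $\delta$. We measure its error on the attractor, away from the jumps, over less than one cycle:
$$
\operatorname{err}(\Psi)=\sup\big\{\,|\Theta(\boldsymbol S_\tau z)-\Psi_\tau(\Theta(z))| \;:\; 0\le\tau\le3\Delta,\ \ z,\boldsymbol S_\tau z\in\mathcal A\cap\mathcal R\,\big\}.
$$

## 3 Singular Limit of the Linearized Flow

### 3.1 An Airy problem and the critical constant

Let $Q$ be a step function on $(0,\infty)$ with finitely many steps. Let $\psi_Q>0$ be the $L^2$-normalized ground state of
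$$
-\frac{d^2}{dt^2}+t+Q(t)
$$
with a Dirichlet condition at $t=0$. We define
$$
p(Q)=\psi_Q'(0)^2,\qquad K(a)=\sup_{L>0}\,p\big(a\mathbf 1_{(L,\infty)}\big)-1\quad(a\ge0). \tag{2}
$$
Adding a constant to $Q$ does not change $p(Q)$. The next lemma shows that a single step is extremal; its proof is in Appendix B.

**Lemma 2.** *(i) $p(0)=1$, and $p$ is continuous under uniformly bounded perturbations that are small in $L^1$.*

*(ii) For $a>0$, the ratio $K(a)/a$ is positive, finite and nondecreasing.*

*(iii) If $a\geq0$ and $Q(t)-Q(t')\le a$ for all $t'<t$, then $p(Q)\le1+K(a)$.*

By (ii), for each $r>0$ there is a unique $a_*(r)\in(0,\infty)$ such that $K(a)<1/r$ for $a<a_*(r)$ and $K(a)>1/r$ for $a>a_*(r)$.

For a fold $\mathrm J$ of oscillator $i$, with drop point $\mathrm P$, put
$$
r_{\mathrm J}=\Big|\frac{G(\mathrm J)}{G(\mathrm P)}\Big|,\qquad \ell_{\mathrm J}=\Big|\frac{2}{F_{xx}F_yG}(\mathrm J)\Big|^{1/3},\qquad b_{\mathrm J}=\tfrac12|F_{xx}(\mathrm J)|\,\ell_{\mathrm J}^2. \tag{3}
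$$
Call a pair of states $(z,z')$ *admissible* for $\mathrm J$ if $z_i=z_i'=\mathrm J$ and each $j\ne i$ satisfies one of the following:

- $z_j=z_j'$ lies on a slow arc;
- $z_j$ is a fold and $z_j'$ is its drop point.

The largest push toward jumping that the jumps of other oscillators can give is
$$
H_{\mathrm J}=\max_{(z,z')\text{ admissible}}\varsigma\,\big(h_i(z')-h_i(z)\big)\ \ge0 .
$$
The critical constant is the minimum over the $2N$ folds
$$
\boxed{\ \kappa_*=\min_{\mathrm J}\frac{a_*(r_{\mathrm J})}{b_{\mathrm J}H_{\mathrm J}}\in(0,\infty].\ } \tag{4}
$$

### 3.2 Linearized flow of one oscillator

A *passage* is a solution of (1) on $[0,t_1]$, with $\Delta\le t_1\le3\Delta$, that is regular at both ends with some fixed margin. Each oscillator jumps at most once in a passage.

In the rest of this section we consider a sequence of passages with $\varepsilon\to0$ and $\delta\varepsilon^{-2/3}\to\kappa<\infty$, and we pass to subsequences freely. Bounds proved for all such sequences are uniform for small $\varepsilon$ and bounded $\delta\varepsilon^{-2/3}$. The lemmas and their proofs are unchanged if $\delta$ is multiplied by a uniformly Lipschitz function of $\tau$ with values in $[0,1]$, or if the $G_i$ depend smoothly on a convergent parameter.

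Suppose that oscillator $i$ jumps from $\mathrm J$ at time $\tau_i$. We omit the subscript $\mathrm J$. The input seen backward from the jump is
$$
Q(t)=-\lim\ b\,\varsigma\,\delta\varepsilon^{-2/3}\,h_i\big(z(\tau_i-\ell\varepsilon^{2/3}t)\big),\qquad t>0. \tag{5}
$$
By Lemma 1, the limit exists along a subsequence. It is a step function, with steps at the rescaled jump times of the other oscillators. The limit states at two values of $t$ form an admissible pair, so
$$
Q(t)-Q(t')\le\kappa bH\qquad(t'<t). \tag{6}
$$

The variational equation of this oscillator has the form
$$
\varepsilon\dot\xi=F_x\xi+F_y\eta+\delta f,\qquad \dot\eta=G_x\xi+G_y\eta+\delta g, \tag{7}
$$
where $f,g$ collect the variations of the coupling. At regular states we write $\alpha=\eta/G(\gamma_\pm(y),y)$ for the variation of the phase. We also put
$$
E(\tau,\tau')=\exp\Big(\frac1\varepsilon\int_{\tau'}^{\tau}F_x\Big),\qquad w(\tau')=\frac1\varepsilon\int_{\tau'}^{t_1}E(\tau,\tau')\,d\tau,\qquad \varrho(\tau)=\big(|\tau-\tau_i|+\varepsilon^{2/3}\big)^{1/2}.
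$$
The following lemma is proved in Appendix C.

**Lemma 3.** *Fix a small $\vartheta>0$ and put $\tau_\vartheta=\tau_i-\vartheta\varepsilon^{2/3}$. For small $\varepsilon$:*

*(i) $w(0)+\|w\|_{L^1}+\varepsilon^{2/3}\|w\|_{L^\infty}\le C$;*

*(ii) $\varepsilon^{2/3}w\le C\vartheta^2$ on $[\tau_\vartheta,t_1]$, with $C$ independent of $\vartheta$;*

*(iii) $E(\tau,\tau')\le C_\vartheta\exp\big(-c\varrho(\tau')(\tau-\tau')/\varepsilon\big)$ for $\tau'\le\tau\le\tau_\vartheta$.*

*Moreover, the solution of (7) with $f=g=0$, $\xi(0)=0$ and $\alpha(0)=1$ satisfies*
$$
\alpha(t_1)\longrightarrow m_i:=\frac{1+r}{p(Q)}-r. \tag{8}
$$
*If the oscillator does not jump, then $F_x\le-c$, $w\le C$, and $\alpha(t_1)\to m_i:=1$.*

### 3.3 Concatenation of the oscillators

The interaction between two oscillators can have size $\delta\|w\|_{L^\infty}\approx\kappa$, so it cannot be treated as small. Lemma 3(ii) shows, however, that an oscillator stops responding just before it jumps. The interaction is therefore asymptotically triangular in the order of the jump times, even when these times coincide. This gives the next lemma, in which $\xi,\eta,\alpha\in\mathbb R^N$; its proof is in Appendix D.

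**Lemma 4.** *Every solution of the variational equation of (1) along a passage satisfies*
$$
\|\eta\|_{L^\infty}+\varepsilon\|\xi\|_{L^\infty}+|\xi(t_1)|\le C\big(|\alpha(0)|+\varepsilon|\xi(0)|\big). \tag{9}
$$
*Hence*
$$
\begin{pmatrix}\xi(t_1)\\ \alpha(t_1)\end{pmatrix}=\begin{pmatrix}\mathcal O(\varepsilon)&\mathcal O(1)\\ \mathcal O(\varepsilon)&B\end{pmatrix}\begin{pmatrix}\xi(0)\\ \alpha(0)\end{pmatrix},\qquad\|B\|\le C. \tag{10}
$$
*Furthermore, $\det B\to m_1m_2\cdots m_N$.*

## 4 Koopman Operators and Phase Reduction of the Network

Assumptions (A1) and (A2) are in force throughout this section.

### 4.1 Below the critical coupling

If $\kappa<\kappa_*$, then (6), (8) and Lemma 2 make every factor $m_i$ positive, whatever the timing of the jumps. This leads to the first theorem, proved in Appendix E.

**Theorem 1.** *Let $0<\kappa<\kappa_*$ and $n\ge2$. There are $\varepsilon_0,c,C>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$ and $0\le\delta\le\kappa\varepsilon^{2/3}$, with a prefactor $C'$ that may depend on $\varepsilon$ and $\delta$.*

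*(i) $\mathcal A$ is a normally hyperbolic $N$-torus of class $C^n$. It is the continuation in $\delta$ of the product of the uncoupled limit cycles. Its tangent bundle and its stable bundle $E^s$ satisfy*
$$
\|D\boldsymbol S_{\pm\tau}|_{T\mathcal A}\|\le C'e^{C\tau},\qquad \|D\boldsymbol S_\tau|_{E^s}\|\le C'e^{-c\tau/\varepsilon}\qquad(\tau\ge0).
$$

*(ii) There is a $C^n$ diffeomorphism $\iota:\mathbb T\to\mathcal A$ with $\iota^{-1}=\Theta$ on $\mathcal A\cap\mathcal R$. Thus $\Psi_\tau=\iota^{-1}\circ\boldsymbol S_\tau\circ\iota$ is the flow of a $C^{n-1}$ phase equation, and $\operatorname{err}(\Psi)=0$.*

*(iii) There is a continuous map $\Phi$ from the basin of $\mathcal A$ to $\mathbb T$ with $\Phi\circ\boldsymbol S_\tau=\Psi_\tau\circ\Phi$, such that every Lipschitz observable $f$ satisfies*
$$
\sup_{\mathcal U}\big|U_\tau f-f\circ\iota\circ\Psi_\tau\circ\Phi\big|\le C'e^{-c\tau/\varepsilon}\operatorname{Lip}(f)\qquad(\tau\ge0).
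$$

Part (iii) splits the Koopman operator into the Koopman group of the phase equation and a remainder that decays at a rate of order at least $\varepsilon^{-1}$.

### 4.2 Above the critical coupling

If $\kappa>\kappa_*$, a suitably timed cluster of jumps makes exactly one factor $m_i$ negative. No flow on $\mathbb T$ can reproduce this. The next theorem, proved in Appendix F, also covers $\delta\gg\varepsilon^{2/3}$.

**Theorem 2.** *Let $\kappa_*<\kappa<\infty$. There are $\varepsilon_0,\delta_0,c>0$ such that for $0<\varepsilon<\varepsilon_0$ and $\kappa\varepsilon^{2/3}\le\delta\le\delta_0$:*

*(i) $\Theta$ is not injective on $\mathcal A\cap\mathcal R$;*

*(ii) every phase model satisfies $\operatorname{err}(\Psi)\ge c\,\delta$.*

The constant $\kappa_*$ is also sharp in a sense that does not refer to $\Theta$. Fix nonnegative bump functions $\beta_i^\pm$, each positive at one interior point of the corresponding slow arc and supported near that point. *Detuning* by a small $\mu\in\mathbb R^{2N}$ means replacing $G_i$ by
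$$
(1+\mu_i^+\beta_i^++\mu_i^-\beta_i^-)\,G_i .
$$
This changes the travel times along the arcs but not $\kappa_*$, and Theorem 1 holds with $\varepsilon_0$ uniform in small $\mu$. The following converse is proved in Appendix G.

**Theorem 3.** *Let $\kappa_*<\kappa<\infty$, $\delta=\kappa\varepsilon^{2/3}$ and $\mu_0>0$. For every sufficiently small $\varepsilon$ there is a detuning with $|\mu|<\mu_0$ for which $\mathcal A$ is not a normally hyperbolic $N$-torus.*

### 4.3 Discussion

For van der Pol oscillators with $h_i=\sum_{j\ne i}c_{ij}(x_j-x_i)$, we have $r=1/2$, $b=1$ and $H=3\sum_{j\neq i}|c_{ij}|$. The critical coupling is therefore
$$
\delta\sim\frac{a_*(1/2)}{3\max_i\sum_{j\ne i}|c_{ij}|}\ \varepsilon^{2/3}.
$$
An approximate evaluation of (2) gives $a_*(1/2)\approx2.56$, so $\delta\approx0.85\,\varepsilon^{2/3}$ for two oscillators with unit weights. This numerical value has no rigorous error bound and is not used in the proofs.

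Formula (8) gives a dynamical meaning to the nonsmoothness found in Ref. [3]. At the height of a fold, the $y$-derivative of the singular phase switches between $1/G(\mathrm J)$ and $1/G(\mathrm P)$, and the second value is $-r$ times the first. We can write
$$
m=\frac1p\cdot1+\Big(1-\frac1p\Big)\cdot(-r).
$$
The weight $1/p$ measures how far the jump time is set by the oscillator's own phase. The value $p=1$ corresponds to the weak-coupling theory of Ref. [9], and $p=\infty$ to the triggered jump of Ref. [11]. Phase reduction ends where the two terms can cancel.

The results have four limits. They are not uniform in $N$. They say nothing when $\delta\varepsilon^{-2/3}\to\kappa_*$. If every $H_{\mathrm J}$ vanishes, they show only that phase reduction holds up to every fixed multiple of $\varepsilon^{2/3}$. Finally, Theorem 2 holds for the given network, whereas the loss of normal hyperbolicity is proved only after detuning.

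## 5 Conclusion

We determined the range of phase reduction for finite networks of planar relaxation oscillators in which jumps can advance other jumps. The boundary is $\delta\sim\kappa_*\varepsilon^{2/3}$. Below it, the Koopman operator reduces to that of an exact phase equation, up to a rapidly decaying remainder. Above it, no phase equation is accurate to first order in the coupling. Open questions include the boundary when $\kappa_*=\infty$, uniformity in the size of the network, and whether chaos can occur for two oscillators immediately above the threshold.

## Appendix A. Proof of Lemma 1

Near a fold $\mathrm J=(x_{\mathrm J},y_{\mathrm J})$ put $\hat x=\varsigma(x-x_{\mathrm J})$ and $\hat y=\varsigma(y-y_{\mathrm J})$. By (A1) and (A2),
$$
\varepsilon\dot{\hat x}=A_1\hat x^2+A_2\hat y+\delta\varsigma h,\qquad \dot{\hat y}=|G|+\mathcal O(\delta), \tag{11}
$$
where $A_1,A_2$ are positive smooth functions, equal at $\mathrm J$ to $|F_{xx}|/2$ and $F_y$. The slow arc lies in $\hat x,\hat y\le0$.

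(i) On a compact set where $F\ne0$, the velocity $\dot x$ has the sign of $F$ and $|\dot x|\ge c/\varepsilon$, while $\dot y$ is bounded. The slow arcs continue slightly beyond the drop points. Hence a solution near a compact part of an arc, away from the fold, enters any prescribed tube around it in time $\mathcal O(\varepsilon)$ and cannot leave the tube sideways. There $y$ obeys the reduced equation, up to an error that vanishes with $\delta$ and the width of the tube.

For small fixed $\sigma$, the arc enters the box $|\hat x|\le\sigma$, $|\hat y|\le\sigma^3$ through the side $\hat y=-\sigma^3$. By (11), every solution leaves this box within time $\mathcal O(\sigma^3)$, through $\hat x=\sigma$ or $\hat y=\sigma^3$. We have $\varsigma F>0$ on the horizontal segment from such an exit point to the opposite arc. So the solution reaches the opposite tube in time $\mathcal O(\varepsilon)$.

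These pieces cover a neighborhood of $\Gamma_i$. Following them in turn, with $\sigma$ and the tube widths arbitrarily small, proves (i).

(ii) Let $M_0$ be the product of the uncoupled limit cycles [15, 16], oriented by their flows. Replace $\delta$ by $\delta\chi(\tau)$, where $\chi$ is smooth with values in $[0,1]$, vanishes for $\tau\le0$, and equals $1$ for $\tau\ge1$. Let $M_\tau$ be the image of $M_0$ under this system. By (i), all these tori lie within $o(1)$ of $\Gamma$.

Modify each $\theta_i$ very near the heights of the folds so that it is constant near the jump segments. This extends $\Theta$ continuously to a thin neighborhood of $\Gamma$, in such a way that only regular states have values in $\Theta(\mathcal R)$. The extension has degree one on $M_0$, and hence on every $M_\tau$. So each point of $\Theta(\mathcal R)$ has a preimage in $M_\tau\cap\mathcal R$. Limit points of these preimages as $\tau\to\infty$ belong to $\mathcal A$. ∎

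## Appendix B. Proof of Lemma 2

Multiplying the eigenvalue equation by $\psi_Q'$ and integrating gives
$$
p(Q)=1+\int\psi_Q^2\,dQ. \tag{12}
$$

(i) Formula (12) gives $p(0)=1$. For a perturbation $q$ we have $|\int qu^2|\le\|q\|_{L^1}\|u\|_{H^1}^2$. The ground state is simple and isolated, so it is continuous in $H^1$ under perturbations that are small in $L^1$. By the eigenvalue equation, it is then continuous in $C^1[0,1]$.

(ii) Let $\psi_L,e_L$ be the ground state and eigenvalue for $a\mathbf 1_{(L,\infty)}$. By (12), $K(a)/a=\sup_L\psi_L(L)^2$. This is finite, because $\psi_L(L)^2\le2\|\psi_L'\|_{L^2}\le2\sqrt{e_L}$ and $e_L$ is bounded in $L$.

Up to translation and normalization, the functions $\psi_L$ are exactly the following. Take $v$ to the right of the largest zero of $\mathrm{Ai}$. Put $u=\mathrm{Ai}$ on $[v,\infty)$, and continue $u$ to the left as a $C^1$ solution of $u''=(t-a)u$, up to its first zero. Then $\psi_L(L)^2=\mathrm{Ai}(v)^2/\int u^2$. By Sturm comparison, increasing $a$ at fixed $v$ lowers the continuation and shortens its interval. So $\int u^2$ decreases, which proves (ii).

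(iii) Let $e$ be the eigenvalue of $\psi=\psi_Q$. Put $V=Q-e$ and $V_L=a\mathbf 1_{(L,\infty)}-e_L$ for $L\in[0,\infty]$. The eigenvalue $e_L$ is continuous on this compact interval. Consider the two closed sets
$$
\{L: V\ge-e_L\text{ on }(0,L)\}\ni0,\qquad \{L: V\le a-e_L\text{ on }(L,\infty)\}\ni\infty .
$$
They cover $[0,\infty]$, since otherwise $V(t)-V(t')>a$ for some $t'<L<t$. By connectedness, some $L$ belongs to both.

For this $L$, the Wronskian $\psi'\psi_L-\psi\psi_L'$ has derivative $(V-V_L)\psi\psi_L$. This is nonnegative on $(0,L)$ and nonpositive on $(L,\infty)$. The Wronskian vanishes at $0$ and $\infty$, so it is nonnegative, and $\psi/\psi_L$ is nondecreasing. Both functions are normalized, so the limit of this ratio at $0$ is at most $1$. Thus $p(Q)\le\psi_L'(0)^2\le1+K(a)$. ∎

## Appendix C. Proof of Lemma 3

**The fold.** Work in the box of Appendix A with $\sigma$ small and fixed. Put
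$$
\tau=\tau_i+\ell\varepsilon^{2/3}s,\qquad \hat x=\frac{\ell}{b}\,\varepsilon^{1/3}X,\qquad \hat y=|G(\mathrm J)|\,\ell\varepsilon^{2/3}Y .
$$
By (3) and (11), with the prime denoting $d/ds$,
$$
X'=\lambda_1X^2+\lambda_2Y+q,\qquad Y'=\lambda_3,\qquad \ell\varepsilon^{-1/3}F_x=2X+\mathcal O\big(\varepsilon^{1/3}(X^2+|Y|)\big). \tag{13}
$$
Here $q=b\varsigma\delta\varepsilon^{-2/3}h_i$ is bounded, and each $\lambda_j=1+\mathcal O(|\hat x|+|\hat y|+\delta)$ lies in $[0.9,1.1]$.

Take $R$ large compared with $\sup|q|$. While $Y\le-R$, the vector field points into the region
$$
-2|Y|^{1/2}\le X\le-\tfrac12|Y|^{1/2},
$$
and by Lemma 1 the solution enters the box in this region. Afterward $X\ge-2\sqrt R$. Once $Y\ge R$ we have $X'\ge(X^2+1)/2$, so $Y$ is bounded above until the solution leaves the box. Above a fixed level of $X$ we then have $X^2/2\le X'\le2X^2$. The rescaled time from leaving the box to the jump time is $\mathcal O(\varepsilon^{1/3})$.

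Consequently $Y(0)$ is bounded, $X$ is locally bounded on $s<0$, and $X\asymp1/\vartheta$ at time $\tau_\vartheta$. Along a subsequence, $X$ converges locally uniformly on $s<0$ to a solution of
$$
X_0'=X_0^2+s+e-Q(-s),\qquad e=\lim Y(0).
$$
This solution blows up at $s=0$, and it is at most $-c|s|^{1/2}$ near $-\infty$. Write $X_0(-t)=\psi'(t)/\psi(t)$ with $\psi>0$. Then $\psi$ decays at infinity, vanishes at $0$, and solves $-\psi''+(t+Q)\psi=e\psi$. So we may take $\psi=\psi_Q$. By (13), locally uniformly in $0<t\le t'$,
$$
E\big(\tau_i-\ell\varepsilon^{2/3}t,\ \tau_i-\ell\varepsilon^{2/3}t'\big)\longrightarrow\frac{\psi(t')^2}{\psi(t)^2}. \tag{14}
$$

Until $Y=-R$ we have $F_x\le-c\varrho$, by (A1) outside the box and by (13) inside it. The rest of $[0,\tau_\vartheta]$ has length $\mathcal O(\varepsilon^{2/3})$, and $|F_x|\le C_\vartheta\varepsilon^{1/3}$ there. By concavity, the mean of $\varrho$ over $[\tau',\tau]$ is at least $\varrho(\tau')/2$. This proves (iii).

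**The jump.** Let $\tau^\vartheta$ be the time at which $x$ comes within $\vartheta$ of the abscissa $x_{\mathrm P}$ of the drop point. On $[\tau_\vartheta,\tau^\vartheta]$ we have
$$
\hat x\ge c\varepsilon^{1/3}/\vartheta,\qquad |F|\asymp\hat x^2|x-x_{\mathrm P}|,\qquad |F_x|\le C\hat x,\qquad \varepsilon\dot x=(1+\mathcal O(\vartheta^2))F .
$$
Also,
$$
\frac d{d\tau}\log|F|=\frac{F_x}{\varepsilon}+\frac{\delta hF_x}{\varepsilon F}+\frac{F_y\dot y}{F}.
$$
The integral of the last two terms is bounded by $C\int(\delta|F_x|+\varepsilon)F^{-2}|dx|\le C\vartheta^2+o(1)$. Hence, for small $\varepsilon$,
$$
E(\tau,\tau')=\big(1+\mathcal O(\vartheta^2)\big)\frac{\dot x(\tau)}{\dot x(\tau')}\qquad(\tau_\vartheta\le\tau'\le\tau\le\tau^\vartheta). \tag{15}
$$

After $\tau^\vartheta$ we have $F_x\le-c$, so $w\le C$ there. By (15), on $[\tau_\vartheta,\tau^\vartheta]$ we then have $w\le C|x-x_{\mathrm P}|/|F|\le C\hat x^{-2}$. This proves (ii). Integrating with $d\tau\le2\varepsilon|dx|/|F|$ along the jump also gives
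$$
\int_{\tau_\vartheta}^{\tau_i+\vartheta}w\le C\vartheta. \tag{16}
$$
For $\tau'\le\tau_\vartheta$, parts (ii) and (iii) give
$$
w(\tau')\le\frac{C_\vartheta}{\varrho(\tau')}+C_\vartheta\,\varepsilon^{-2/3}\exp\big(-c(\tau_\vartheta-\tau')\varepsilon^{-2/3}\big).
$$
Taking one fixed value of $\vartheta$ proves (i).

**An a priori bound.** Variation of constants in (7) and Fubini's theorem give
$$
\int_0^\tau|\xi|\le\varepsilon w(0)|\xi(0)|+\int_0^\tau w\,\big(C|\eta|+\delta|f|\big).
$$
Insert this in the equation for $\eta$. Since $\|w\|_{L^1}\le C$, Gronwall's inequality yields
$$
\|\xi\|_{L^1}+\|\eta\|_{L^\infty}\le C\Big(\varepsilon|\xi(0)|+|\eta(0)|+\delta\int w|f|+\delta\|g\|_{L^1}\Big). \tag{17}
$$

**Proof of (8).** Now let $f=g=0$, $\xi(0)=0$ and $\alpha(0)=1$. By (17), $\eta$ is bounded. By (iii), $|\xi|\le C_\vartheta/\varrho$ on $[0,\tau_\vartheta]$, and this bound is uniformly integrable.

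At each time strictly between $0$ and the limiting jump time, the kernel $E/\varepsilon$ concentrates, so $\xi+F_y\eta/F_x\to0$. Thus $\eta$ converges uniformly on $[0,\tau_\vartheta]$ to the solution of
$$
\dot\eta=(G_y-G_xF_y/F_x)\,\eta .
$$
This solution is $G$ evaluated along the singular solution. The same argument settles the case without a jump. In the present case it shows that $\eta(\tau_\vartheta)\to G(\mathrm J)$.

Put $t=\vartheta/\ell$. By (14), (iii) and dominated convergence,
$$
\varepsilon^{1/3}\xi(\tau_\vartheta)\to\ell\,(F_yG)(\mathrm J)\,\psi(t)^{-2}\int_t^\infty\psi^2 .
$$
By (13),
$$
\varepsilon^{1/3}\dot x(\tau_\vartheta)=\frac{\varsigma}{b}\,\frac{\psi'(t)^2}{\psi(t)^2}\,\big(1+\mathcal O(\vartheta^2)\big).
$$
Since $\varsigma b\ell\,(F_yG)(\mathrm J)=1$, we obtain $\xi(\tau_\vartheta)/\dot x(\tau_\vartheta)=1/p(Q)+\mathcal O(\vartheta)$.

On $[\tau_\vartheta,\tau_i+\vartheta]$, the function $\xi$ differs from $E(\cdot,\tau_\vartheta)\xi(\tau_\vartheta)$ by $\mathcal O(\vartheta)$ in $L^1$, by (16). The part of the latter function after $\tau^\vartheta$ has $L^1$ norm $\mathcal O(\varepsilon|\dot x(\tau^\vartheta)|)=\mathcal O(\vartheta)$. Hence (15) gives
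$$
\eta(\tau_i+\vartheta)=G(\mathrm J)+\frac1{p(Q)}\int_{\tau_\vartheta}^{\tau^\vartheta}G_x\dot x\,d\tau+\mathcal O(\vartheta)=G(\mathrm J)+\frac{G(\mathrm P)-G(\mathrm J)}{p(Q)}+\mathcal O(\vartheta).
$$
After this time $F_x\le-c$ and the transient in $\xi$ has decayed, so $\eta/G$ is again asymptotically constant. Divide by $G(\mathrm P)=-G(\mathrm J)/r$ and let $\vartheta\to0$. This proves (8). ∎

## Appendix D. Proof of Lemma 4

Number the oscillators in the order of their jump times, with ties broken arbitrarily and those that do not jump placed last. Put $\nu_i=\|\xi_i\|_{L^1}+\|\eta_i\|_{L^\infty}$ and $\nu=\sum_i\nu_i$. In (7) we have $|f_i|+|g_i|\le C(|\xi|+|\eta|)$. To apply (17), we must estimate $\delta\int w_i|\xi_j|$. All other coupling terms contribute $\mathcal O(\delta\nu)$, and so does this one if $i$ does not jump.

Suppose that $i$ jumps. If $j<i$, Lemma 3(i) bounds the integral by $C\nu_j$.

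If $j\ge i$, split the integral at $\tau_i-\vartheta\varepsilon^{2/3}$. By Lemma 3(ii), the later part is at most $C\vartheta^2\nu_j$. On the earlier part, oscillator $j$ satisfies Lemma 3(iii), or else $F_x\le-c$ if it does not jump. There, variation of constants writes $\xi_j$ as a sum of two terms:

- the response to $\eta_j$, bounded in $L^\infty$ by $C_\vartheta\varepsilon^{-1/3}\nu$;
- the response to $\xi_j(0)$ and $f_j$, bounded in $L^1$ by $C_\vartheta(\varepsilon|\xi(0)|+\delta\varepsilon^{-1/3}\nu)$.

Pair the first with $\delta\|w_i\|_{L^1}\le C\varepsilon^{2/3}$ and the second with $\delta\|w_i\|_{L^\infty}\le C$. We obtain
$$
\delta\int w_i|f_i|+\delta\|g_i\|_{L^1}\le C\sum_{j<i}\nu_j+\big(C\vartheta^2+C_\vartheta\varepsilon^{1/3}\big)\nu+C_\vartheta\varepsilon|\xi(0)|. \tag{18}
$$
Combine (17) and (18) successively for $i=1,\dots,N$. For $\vartheta$ small and then $\varepsilon$ small, the term in $\nu$ can be absorbed. This gives $\nu\le C(|\alpha(0)|+\varepsilon|\xi(0)|)$.

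Integrating the first equation of (7) gives the same bound for $\varepsilon\|\xi\|_{L^\infty}$. On a final interval of fixed length, all oscillators have $F_x\le-c$, so
$$
\varepsilon\,\frac{d}{d\tau}|\xi|\le-c|\xi|+C|\eta| . \tag{19}
$$
This bounds $|\xi(t_1)|$ and proves (9) and (10).

Finally, take $\xi(0)=0$ and let $\alpha(0)$ be the $i$th unit vector. Since $\vartheta$ is arbitrary, (17) and (18) show inductively that $\nu_j\to0$ for $j<i$. Hence $B_{ji}\to0$ for $j<i$, and the left side of (18) tends to zero. Apply (17) to the difference between $(\xi_i,\eta_i)$ and the solution with $f_i=g_i=0$. By (8), $B_{ii}\to m_i$. So $B$ is bounded and asymptotically triangular, and $\det B\to\prod_im_i$. ∎

## Appendix E. Proof of Theorem 1

By (6), (8) and Lemma 2(iii), the factor of every oscillator that jumps satisfies
$$
m_i\ge\min_{\mathrm J}\Big(\frac{1+r_{\mathrm J}}{1+K(\kappa b_{\mathrm J}H_{\mathrm J})}-r_{\mathrm J}\Big)>0 .
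$$
So for small $\varepsilon$, every passage has $\det B\ge c$ and $\|B^{-1}\|\le C$. This holds for each fixed margin, and also for the system with $\delta\chi(\tau)$ from Appendix A.

By (10), a passage acts on the planes $\{\xi=\Lambda\alpha\}$ by
$$
\Lambda\mapsto\big(\mathcal O(1)+\mathcal O(\varepsilon)\Lambda\big)\big(B+\mathcal O(\varepsilon)\Lambda\big)^{-1}. \tag{20}
$$
For a large fixed $\Lambda_0$ and small $\varepsilon$, this map sends the ball $\|\Lambda\|\le\Lambda_0$ into itself and contracts it by a factor $\mathcal O(\varepsilon)$. The passage preserves the orientation that $\alpha$ defines on these planes.

**Step 1: the tori $M_\tau$ are graphs.** At regular points, the tangent planes of $M_0$ are positively oriented. Their slopes are bounded, by (9) applied to the velocity of each uncoupled oscillator, and we take $\Lambda_0$ above this bound.

Every regular point of $M_\tau$ is reached from a regular point at a negative time by a chain of passages. So its tangent plane is positively oriented and has slope at most $\Lambda_0$. Since $\Theta$ has degree one on $M_\tau$, each regular phase vector has exactly one preimage. Thus over each phase box, $M_\tau$ is a $\Lambda_0$-Lipschitz graph $x=\sigma_\tau(\theta)$. We use this with margin $\rho/2$.

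**Step 2: the attractor is a graph.** Let $z\in\mathcal A\cap\mathcal R$, and take the orbit in $\mathcal A$ that passes through $z$ at a large time $\tau$. Divide it backward into passages, with regular times $t_k\ge1$. Let $d_k$ be its distance in the $x$-direction from the graph of $\sigma_{t_k}$.

The segment realizing this distance has $\alpha=0$. By Lemma 1, its image at time $t_{k+1}$ is regular with margin $\rho/2$. By (10), this image has length at most $C\varepsilon d_k$, and it joins the orbit to $M_{t_{k+1}}$. Therefore $d_{k+1}\le C\varepsilon d_k$.

It follows that the distance from $z$ to the graph of $\sigma_\tau$ tends to zero as $\tau\to\infty$. With Lemma 1(ii), this shows that $\mathcal A\cap\mathcal R$ is a $\Lambda_0$-Lipschitz graph over each box. Since the margin can be decreased, the same holds over slightly larger boxes.

**Step 3: smoothness.** At a regular $z\in\mathcal A$, consider the limiting directions of secants through pairs of points of $\mathcal A$ tending to $z$. They lie in the cone $|\xi|\le\Lambda_0|\alpha|$, and the linearized flow maps them onto the corresponding directions at other points of the orbit. So they lie in the images of this cone from all earlier regular times. By the contraction (20), these images shrink to one $N$-plane. The graph is therefore strictly differentiable at each point, and hence $C^1$.

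Every orbit in $\mathcal A$ passes through the interior of $\mathcal R$. So $\mathcal A$ is a compact connected $C^1$ manifold of dimension $N$.

**Step 4: normal hyperbolicity.** By (10), a passage and its inverse have bounded norm on $T\mathcal A$. On the quotient $\mathbb R^{2N}/T\mathcal A$, a passage has norm $\mathcal O(\varepsilon)$. This domination gives a continuous invariant complement $E^s$, whose vectors decay like $(C\varepsilon)^k$ over $k$ passages.

At regular states, vectors in $E^s$ satisfy $|\alpha|\le C\varepsilon|\xi|$. Otherwise (10) would send them into an invariant cone around the tangent planes, where they decay no faster than $c^k$. So by (19), they decay at rate $c/\varepsilon$ while the orbit is regular with margin $\rho/2$. Every time interval of length $2\Delta$ contains such a stretch of length at least $c$. Between these stretches, (9) limits the growth to a factor $C/\varepsilon$. This gives the rates in (i).

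We now use the theory of normally hyperbolic manifolds ([7] and [8, Theorem 4.1]). A compact normally attracting invariant $C^1$ manifold of a smooth flow has three properties:

- it persists, $C^1$-close to itself, under $C^1$-small perturbations;
- it is $C^n$ if the normal contraction rate exceeds $n$ times the tangential rates;
- it has invariant stable fibers, along which nearby points converge at essentially the normal rate.

The second property gives $C^n$ smoothness for small $\varepsilon$.

Fix $\varepsilon$ and vary $\delta$. The manifold that continues $\mathcal A$ to a nearby value of $\delta$ lies in $\mathcal U$, and hence in the new attractor. Both are compact connected $N$-manifolds, so they coincide. For the same reason $\mathcal A=M_0$ at $\delta=0$. Thus the attractors form a $C^1$-continuous family of tori, which proves (i).

**Step 5: the phase equation.** By this continuity, the $2^N$ graph maps from the phase boxes to $\mathcal A$ preserve orientation. They extend to disjoint smooth discs containing the boxes. The disc theorem [17, Chapter 8, Section 3] states that two orientation-preserving embeddings of finitely many disjoint $N$-discs into a connected oriented $N$-manifold, $N\ge2$, differ by a diffeomorphism of that manifold. So the graph maps extend to a diffeomorphism $\iota:\mathbb T\to\mathcal A$, which proves (ii).

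For (iii), let $\pi$ be the projection along the stable fibers, extended to the basin by the flow, and put $\Phi=\iota^{-1}\circ\pi$. ∎

## Appendix F. Proof of Theorem 2

Suppose that the theorem fails. Then there is a sequence $(\varepsilon,\delta)\to0$, with $\delta\varepsilon^{-2/3}\to\kappa'\in(\kappa_*,\infty]$, along which either $\Theta$ is injective on $\mathcal A\cap\mathcal R$ or some phase models have error $o(\delta)$.

We will choose a singular solution with a cluster of jumps at time $0$. It is regular with margin $2\rho$ at some times $t_-\in[-3\Delta/2,-\Delta/2]$ and $t_+\in[\Delta/2,3\Delta/2]$. Put $t_1=t_+-t_-$, and let $\mathcal C$ be a small fixed cube around its phases at time $t_-$. By Lemma 1, every regular state with phases $\theta\in\mathcal C$ is regular after time $t_1$, with phases $\theta+t_1(1,\dots,1)+o(1)$.

**Claim.** There are a ball $\mathcal B\subset\mathbb T$ of radius $c\delta$ and an orientation-reversing embedding $\mathcal G:\mathcal B\to\mathcal C$ such that, uniformly in $\theta\in\mathcal B$,
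$$
z\in\mathcal R,\quad\Theta(z)=\mathcal G(\theta)\quad\Longrightarrow\quad\Theta(\boldsymbol S_{t_1}z)=\theta+o(\delta). \tag{21}
$$

The Claim gives a contradiction as follows. Let $\Psi$ be $\Theta\circ\boldsymbol S_{t_1}\circ(\Theta|_{\mathcal A\cap\mathcal R})^{-1}$ in the first case, and the time-$t_1$ map of the phase model in the second. In both cases $\Psi$ is continuous and injective on $\mathcal C$. By Lemma 1(ii) it is within $o(1)$ of a translation on all of $\mathcal C$, so it preserves orientation. Then $\Psi\circ\mathcal G$ is injective and reverses orientation. But by (21) it is within $o(\delta)$ of the identity on $\mathcal B$, so it has degree $+1$ at the center.

**Proof of the Claim for $\kappa'<\infty$.** Choose a fold $\mathrm J$ of some oscillator $i$ and an admissible pair $(z,z')$ such that
$$
a:=\kappa'b\,\varsigma\big(h_i(z')-h_i(z)\big)>a_*(r).
$$
Let $I$ be the set of oscillators that jump from $z$ to $z'$. The inequality is strict. So we may move the oscillators outside $I\cup\{i\}$ slightly, to interior points of their arcs, so that none of them jumps simultaneously with another oscillator during $[-2\Delta,2\Delta]$. We use the singular solution that reaches $z$ at time $0$. Choose $L>0$ with
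$$
p\big(a\mathbf 1_{(L,\infty)}\big)>1+1/r .
$$

Start at time $t_-$ on the slow arcs, with phases $\theta\in\mathcal C$, and let $\mathcal T(\theta)$ be the phases at time $t_+$. Each jump time is continuous in $\theta$, and it is within $o(1)$ of a constant minus the oscillator's own initial phase. By the Poincaré–Miranda theorem, there is $\theta^\varepsilon$, tending to the center of $\mathcal C$, for which
$$
\tau_j=0\quad(j\in I),\qquad \tau_i=\ell L\varepsilon^{2/3}. \tag{22}
$$

The variation of a jump time is $-\xi_j/\dot x_j$, and $|\dot x_j|\ge c/\varepsilon$ at that time. So the jump times are uniformly Lipschitz in $\theta$, by (9). On the ball $|\theta-\theta^\varepsilon|\le c_1\varepsilon^{2/3}$, all limiting potentials (5) therefore have the following form, up to additive constants and changes on sets of length $\mathcal O(c_1)$:

- $Q=a\mathbf 1_{(L,\infty)}$ for oscillator $i$;
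- $Q=0$ for every other oscillator that jumps.

For small $c_1$, Lemma 2(i) and (8) give $m_i\le-c$ and $m_j\ge1/2$ for $j\ne i$. Since $D\mathcal T=B+\mathcal O(\varepsilon)$, Lemma 4 gives $\det D\mathcal T\le-c$ and $\|D\mathcal T^{-1}\|\le C$ on this ball.

Lifting radial segments now defines an inverse branch $\mathcal G$ of $\mathcal T$ on a ball of radius $c\varepsilon^{2/3}\asymp\delta$ around $\mathcal T(\theta^\varepsilon)$. It reverses orientation. By (10), changing the initial $x$ within $\mathcal R$ changes the final phases by $\mathcal O(\varepsilon)=o(\delta)$. This proves (21).

**Proof of the Claim for $\kappa'=\infty$.** This is the regime of Ref. [11]. Since $\kappa_*<\infty$, some $H_{\mathrm J}$ is positive. Perform the jumps of a maximizing pair one at a time. One of these steps is an admissible pair with $\varsigma(h_i(z')-h_i(z))>0$ in which a single oscillator $j$ jumps. Place the remaining oscillators as before. Consider regular initial states whose phases differ from the center of $\mathcal C$ by $\delta u$, with $u$ bounded. Below, "const" denotes quantities independent of $u$.

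On a slow arc put $v=x-\gamma_\pm(y)$. The initial layer and the layer after a jump change the phase by $\mathcal O(\varepsilon)=o(\delta)$. Outside these layers, $|v|\le C\delta$ away from the fold. Near the fold, for a large fixed $R$,
$$
|v|\le C\delta|\hat y|^{-1/2}\qquad\text{while }\hat y\le-R\delta .
$$
Indeed, in the equation for $\varepsilon\dot v$ the restoring term has size at least $c|\hat y|^{1/2}|v|$. The other terms are $\mathcal O(\delta+\varepsilon|\hat y|^{-1/2})=\mathcal O(\delta)$.

Except at the initial time and the singular jump times, $v/\delta\to-h/F_x$, evaluated on the singular solution. The bound above makes $(\dot\theta-1)/\delta$ uniformly integrable outside the layers. So the phase gained along each slow piece, relative to unit speed, is $\delta(\mathrm{const}+o(1))$.

At a fold put $\hat x=\delta^{1/2}X$ and $\hat y=\delta Y$, and let $\delta s$ be the time measured from the singular jump time. For oscillator $l$, Eq. (11) gives
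$$
\varepsilon\delta^{-3/2}X'=A_1X^2+Z,\qquad Z:=A_2Y+\varsigma h_l,\qquad Y=|G(\mathrm J)|\,(s+u_l)+\mathrm{const}+o(1),
$$
where $\varepsilon\delta^{-3/2}\to0$. While $Z\le-c$, the variable $X$ remains bounded and cannot cross $0$. Once $Z\ge c$ persists, the oscillator jumps within rescaled time $o(1)$.

An oscillator with asymptotically constant input thus jumps at $s=-u_l+\mathrm{const}+o(1)$, at a height $Y$ that is asymptotically independent of $u$. Its final phase displacement, in units of $\delta$, is $u_l+\mathrm{const}+o(1)$.

There is an open interval of values of $u_i-u_j$ for which $Z_i$ is still negative when $Z_j$ reaches zero, but is positive after $j$ has jumped. Restrict $u$ to a closed ball on which this holds. Then $i$ stays at its fold until $j$ is a fixed distance from its own fold, so $j$ jumps as just described. Oscillator $i$ follows within rescaled time $o(1)$, at height $Y=|G(\mathrm J)|(u_i-u_j)+\mathrm{const}+o(1)$. On the opposite arc, $d\theta=dy/G(\mathrm P)$ to leading order. Hence the final displacements are
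$$
u_i'=u_j-r\,(u_i-u_j)+\mathrm{const}+o(1),\qquad u_l'=u_l+\mathrm{const}+o(1)\quad(l\ne i).
$$
The limiting affine map has determinant $-r<0$. Its inverse, restricted to a ball and rescaled by $\delta$, is the required $\mathcal G$. ∎

## Appendix G. Proof of Theorem 3

Take $i$, $I$, $L$ and the state $z$ as in the first case of Appendix F, with $\kappa'=\kappa$. Detuning changes the $2N$ travel times independently. By the prime number theorem, for large $T$ there are distinct primes $n_j$ with $T/n_j$ arbitrarily close to $T_j$. So an arbitrarily small detuning gives $T_j=T/n_j$ for all $j$. The singular solution through $z$ then has period $T$.

The jump times of oscillator $j$ form two arithmetic progressions with step $T_j$. For $j\in I\cup\{i\}$ one of them is $T_j\mathbb Z$, and any two of these meet only in $T\mathbb Z$. The offsets of all other progressions can be moved independently, by changing how $T_j$ is divided between the arcs and by moving the oscillators outside $I\cup\{i\}$. We choose them so that there are no other simultaneous jumps.

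Fix a regular time $t_-<0$ as before. We take the following unknowns, in a small fixed box:

- the initial offsets $v=x-\gamma_\pm(y)\in\mathbb R^N$;
- the initial heights of the oscillators in $I\cup\{i\}$, parametrized by their singular jump times;
- the periods $T_j$, varied through the travel time on one arc.

We impose the corresponding equations
$$
v(t_-+T)=v(t_-),\qquad\text{Eq. (22)},\qquad y_j(t_-+T)=y_j(t_-).
$$
By Lemma 1, their residuals converge uniformly to $-v(t_-)$, to the singular jump times, and to strictly monotone functions of $T-n_jT_j$ that vanish at zero. The Poincaré–Miranda theorem gives a solution for every small $\varepsilon$. This is a $T$-periodic orbit in $\mathcal A$, and it converges to the chosen singular solution.

Divide the period into passages. All factors in Lemma 4 equal $1$, except for the factor of oscillator $i$ at time $0$, which is negative. So the monodromy matrix has the form (10) with $\det B\le-c$. Thus $N$ Floquet multipliers tend to zero, while the other $N$ stay away from zero and have a negative product.

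If the attractor $\mathcal A$ were a normally hyperbolic $N$-torus, its tangent space along this orbit would be the invariant subspace of the latter $N$ multipliers. Then $\boldsymbol S_T$ would reverse the orientation of the torus, which is impossible for a flow. ∎

## References

[1] A. Mauroy, I. Mezić, and Y. Susuki, editors. *The Koopman Operator in Systems and Control*. Springer, 2020.

[2] A. Mauroy and I. Mezić. On the use of Fourier averages to compute the global isochrons of (quasi)periodic dynamics. *Chaos*, 22:033112, 2012.

[3] N. Katayama and Y. Susuki. Koopman analysis of the singularly-perturbed van der Pol oscillator. arXiv:2405.07635, 2024.

[4] N. Katayama and Y. Susuki. Koopman operators for global analysis of hybrid limit-cycling systems: Construction and spectral properties. arXiv:2411.04052, 2024.

[5] P. Sacré and A. Franci. Singularly perturbed phase response curves. arXiv:1506.02010, 2015.

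[6] B. Monga and J. Moehlis. Augmented phase reduction for periodic orbits near a homoclinic bifurcation and for relaxation oscillators. arXiv:2005.11628, 2020.

[7] N. Fenichel. Persistence and smoothness of invariant manifolds for flows. *Indiana University Mathematics Journal*, 21:193–226, 1971.

[8] M. W. Hirsch, C. C. Pugh, and M. Shub. *Invariant Manifolds*. Lecture Notes in Mathematics 583. Springer, 1977.

[9] E. M. Izhikevich. Phase equations for relaxation oscillators. *SIAM Journal on Applied Mathematics*, 60:1789–1804, 2000.

[10] P. Ashwin, C. Bick, and C. Poignard. Dead zones and phase reduction of coupled oscillators. arXiv:2107.07152, 2021.

[11] D. Somers and N. Kopell. Rapid synchronization through fast threshold modulation. *Biological Cybernetics*, 68:393–407, 1993.

[12] N. Kopell and D. Somers. Anti-phase solutions in relaxation oscillators coupled through excitatory interactions. *Journal of Mathematical Biology*, 33:261–280, 1995.

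[13] J. G. Lee and R. Sepulchre. Rapid and robust synchronization via weak synaptic coupling. arXiv:2207.08610, 2022.

[14] C. Kuehn, N. Berglund, C. Bick, M. Engel, T. Hurth, A. Iuorio, and C. Soresina. A general view on double limits in differential equations. *Physica D*, 431:133105, 2022. arXiv:2106.01160.

[15] E. F. Mishchenko and N. Kh. Rozov. *Differential Equations with Small Parameters and Relaxation Oscillations*. Plenum Press, 1980.

[16] M. Krupa and P. Szmolyan. Relaxation oscillation and canard explosion. *Journal of Differential Equations*, 174:312–368, 2001.

[17] M. W. Hirsch. *Differential Topology*. Springer, 1976.
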